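\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage[round, comma]{natbib}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bsx}{\boldsymbol x}
\newcommand{\bsV}{\boldsymbol V}
\newcommand{\bsX}{\boldsymbol X}
\newcommand{\bsY}{\boldsymbol Y}
\newcommand{\bst}{\boldsymbol \theta}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An elementary proof of the sharp copula bounds for the multivariate Gini mean difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernard and M\"uller showed that the expected distance between two independent samples from a copula is at most $\pi/6$ in dimension two and at most $2/3$ in dimension three, with equality for the spherically symmetric copula. Their proof rests on the solution of a multivariate variational problem. We give a short self-contained proof that treats both dimensions at once: we complete a square on the real line and average over all directions. The same calculation shows that the maximizer is unique and gives the exact amount by which any other copula misses the bound.
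\end{abstract}
\textbf{Keywords}: Gini mean difference, dependence uncertainty, spherically symmetric copula, one-dimensional projections.

\section{Introduction}

The expected distance $S(F,F)$ between two independent samples from a distribution $F$ on $\R^d$ is, up to normalization, the multivariate Gini mean difference of \citet{koshevoy1997}. It is also a building block of the energy score, see \citet{gneiting2007}. \citet{bernard2020} asked how much such quantities can vary when the marginals are fixed and the dependence is unknown. Their central result (Theorem 11 in the arXiv version) says that for $d=2$ and $d=3$ the maximum of $S(C,C)$ over all copulas $C$ equals $\pi/6$ and $2/3$, respectively, and is attained by the spherically symmetric copula $C^\circ$.

They obtain this by rescaling a theorem of \citet{mattner1993} and \citet{buja1994}, which identifies the maximizer of $S(F,F)$ under a second moment constraint. The difficulty lies in that theorem. Mattner approaches it through a Lagrange multiplier rule for distributions. Buja et al.\ prove that the maximizer is spherically symmetric and then solve a radial problem, using the Wiener--Hopf technique below dimension three. An equivalent problem occurs in the theory of interaction energies, see \citet{frank2023} and the references there. The argument in that literature, which is the most direct one we know of, has two steps. Conditional negative definiteness of the distance shows that the Euler--Lagrange conditions suffice for optimality. One then checks these conditions by computing the potential $\bsx\mapsto\E\|\bsx-\bsX^*\|_2$ of the candidate $\bsX^*$ and comparing it with a quadratic function, both on and off the support.

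The proof in this paper needs neither step, and it does not use symmetrization. We write a univariate inequality of \citet{plackett1947}, also known as the inequality of \citet{glasser1962}, in the form
$$
\E|X-\tilde X| \le \E(X-\tilde X)^2+\frac16 .
$$
We prove it by completing a square and apply it to every one-dimensional projection of a copula. The average of the right-hand side over all directions depends only on the marginals. For $C^\circ$ there is equality in every direction, so the bound and its sharpness come from the same calculation.

The ingredients are classical. The univariate step uses the covariance formula for the Gini mean difference, which goes back to \citet{stuart1954}. Writing a mean distance as an average over projections is a standard device, see e.g.\ \citet{koshevoy1997}, and three of its uses are particularly close to ours. \citet{akopyan2020} combine it with Archimedes' theorem to evaluate the mean distance on the sphere, which amounts to our evaluation of $S(C^\circ,C^\circ)$ for $d=3$. \citet{bonnet2020} use it to reduce an extremal problem for convex bodies to one dimension. \citet{carrillo2022} decompose planar Riesz kernels into univariate ones and use, within the Euler--Lagrange approach, that their minimizers project to univariate minimizers. Our contribution is the observation that averaging Plackett's inequality already proves the whole theorem. We are not aware of an earlier proof along these lines.

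Section \ref{S1} fixes the notation and describes the copula $C^\circ$. Section \ref{S2} contains the proof and some by-products, and Section \ref{S3} comments on higher dimensions.

\section{Gini mean difference and spherical symmetry\label{S1}}

For independent random vectors $\bsX\sim F$ and $\bsY\sim G$ in $\R^d$ let
$$
S(F,G)=\E\|\bsX-\bsY\|_2 .
$$
A tilde always denotes an independent copy, so that $S(F,F)=\E\|\bsX-\tilde\bsX\|_2$. We identify a copula with the corresponding distribution on $[0,1]^d$, whose marginals are standard uniform. For a standard uniform $U$ we have
\begin{equation}\label{uniform}
\E(U-\tilde U)^2=2\var(U)=\frac16 .
\end{equation}

\begin{definition}
Let $\bsV=(V_1,V_2,V_3)$ be uniformly distributed on the unit sphere of $\R^3$. For $d\in\{2,3\}$ the \textit{spherically symmetric copula} $C^\circ$ is the distribution of
$$
\bsX^\circ=\left(\frac{1+V_1}{2},\ldots,\frac{1+V_d}{2}\right).
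$$
\end{definition}

This is the copula used by \citet{bernard2020}, see also \citet{perlman2011}. For $d=2$ they specify $(V_1,V_2)$ by the density $1/(2\pi\sqrt{1-x^2-y^2})$ on the unit disc. The two descriptions agree, because the sphere has area $4\pi$ and each of its two hemispheres has area element $dx\,dy/\sqrt{1-x^2-y^2}$.

The only property of $C^\circ$ that we need is Archimedes' theorem.

\begin{lemma}\label{archimedes}
For $d\in\{2,3\}$ and every unit vector $\bst\in\R^d$, the projection $\bst\cdot\bsX^\circ$ is uniformly distributed on an interval of length one.
\end{lemma}

\begin{proof}
Parametrize the sphere by $(r\cos\varphi,r\sin\varphi,z)$ with $r=\sqrt{1-z^2}$. The derivatives with respect to $\varphi$ and $z$ are orthogonal and have lengths $r$ and $1/r$. Hence the area element is $d\varphi\,dz$, and $V_3$ is uniform on $[-1,1]$. By rotation invariance the same holds for $\theta_1V_1+\ldots+\theta_dV_d$.
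\end{proof}

Let $\sigma$ denote the uniform distribution on the unit sphere of $\R^d$. Rotation invariance and $\theta_1^2+\ldots+\theta_d^2=1$ give for all $\bsx\in\R^d$
\begin{equation}\label{average}
\int|\bst\cdot\bsx|\,\sigma(d\bst)=\kappa_d\|\bsx\|_2
\quad\mbox{ and }\quad
\int(\bst\cdot\bsx)^2\,\sigma(d\bst)=\frac1d\|\bsx\|_2^2 ,
\end{equation}
where $\kappa_d=\int|\theta_1|\,\sigma(d\bst)$. In particular,
\begin{equation}\label{kappa}
\kappa_2=\frac1{2\pi}\int_0^{2\pi}|\cos\varphi|\,d\varphi=\frac2\pi
\quad\mbox{ and }\quad
\kappa_3=\E|V_3|=\frac12 .
\end{equation}

\section{Upper bounds on the Gini mean difference\label{S2}}

\subsection{Upper bound in the univariate case}

We begin with the announced form of Plackett's inequality. The distribution is allowed to have atoms, as projections of copulas may have them.

\begin{lemma}\label{univariate}
Every real random variable $X$ with finite variance satisfies
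$$
\E|X-\tilde X|\le\E(X-\tilde X)^2+\frac16 ,
$$
with equality if $X$ is uniformly distributed on an interval of length one.
\end{lemma}

\begin{proof}
We may take $X=Q(U)$ and $\tilde X=Q(\tilde U)$, where $Q$ is the quantile function of $X$ and $U,\tilde U$ are independent and standard uniform. Since $Q$ is nondecreasing, $|X-\tilde X|=(X-\tilde X)\sgn(U-\tilde U)$. Symmetry and $\E(\sgn(U-\tilde U)\mid U)=2U-1$ now give
$$
\E|X-\tilde X|=2\,\E\big(X\sgn(U-\tilde U)\big)=2\,\E\big(X(2U-1)\big)=4\cov(X,U).
$$
Therefore
\begin{align}
\E(X-\tilde X)^2+\frac16-\E|X-\tilde X| &=2\var(X)+2\var(U)-4\cov(X,U)\nonumber\\
&=2\var\big(Q(U)-U\big)\ \ge\ 0. \label{square}
\end{align}
If $X$ is uniform on $[a,a+1]$, then $Q(U)-U=a$ and the variance vanishes.
\end{proof}

\subsection{Sharp upper bound on $S(C,C)$ for copulas}

Averaging over directions yields the theorem of \citet{bernard2020}.

\begin{theorem}\label{main}
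For $d\in\{2,3\}$ every $d$-dimensional copula $C$ satisfies
$$
S(C,C)\le S(C^\circ,C^\circ)=
\begin{cases}
\pi/6, & \mbox{if } d=2,\\
2/3, & \mbox{if } d=3.
\end{cases}
$$
\end{theorem}

\begin{proof}
Let $\bsX\sim C$. For every unit vector $\bst$, Lemma \ref{univariate} applied to $\bst\cdot\bsX$ gives
\begin{equation}\label{direction}
\E\big|\bst\cdot(\bsX-\tilde\bsX)\big|\le\E\big(\bst\cdot(\bsX-\tilde\bsX)\big)^2+\frac16 .
\end{equation}
Integrate with respect to $\sigma$. By Fubini's theorem, \eqref{average} and \eqref{uniform},
\begin{equation}\label{bound}
\kappa_d\,S(C,C)\le\frac1d\sum_{i=1}^d\E(X_i-\tilde X_i)^2+\frac16=\frac13 .
\end{equation}
For $C=C^\circ$, Lemmas \ref{archimedes} and \ref{univariate} give equality in \eqref{direction} for every $\bst$, and hence in \eqref{bound}. Thus $S(C,C)\le S(C^\circ,C^\circ)=1/(3\kappa_d)$, and the values follow from \eqref{kappa}.
\end{proof}

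\subsection{Distance from the upper bound}

The proof of the theorem is complete at this point. We get more by keeping the square in \eqref{square}. Let $Q_{\bst}$ and $Q^\circ_{\bst}$ be the quantile functions of $\bst\cdot\bsX$ and $\bst\cdot\bsX^\circ$, where $\bsX\sim C$. The \textit{sliced Wasserstein distance} of \citet{rabin2012} between $C$ and $C^\circ$ is given by
$$
SW(C,C^\circ)^2=\int\!\int_0^1\big(Q_{\bst}(u)-Q^\circ_{\bst}(u)\big)^2\,du\ \sigma(d\bst).
$$

\begin{corollary}\label{gap}
For $d\in\{2,3\}$ every $d$-dimensional copula $C$ satisfies
$$
S(C,C)=
\begin{cases}
\pi/6-\pi\, SW(C,C^\circ)^2, & \mbox{if } d=2,\\
2/3-4\, SW(C,C^\circ)^2, & \mbox{if } d=3.
\end{cases}
$$
In particular, $C^\circ$ is the only maximizer.
\end{corollary}

\begin{proof}
By Lemma \ref{archimedes}, $Q^\circ_{\bst}(U)-U$ is constant. Moreover, $Q_{\bst}(U)$ and $Q^\circ_{\bst}(U)$ both have mean $(\theta_1+\ldots+\theta_d)/2$. Hence
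$$
\var\big(Q_{\bst}(U)-U\big)=\E\big(Q_{\bst}(U)-Q^\circ_{\bst}(U)\big)^2 ,
$$
and integrating \eqref{square} over all directions gives $1/3-\kappa_dS(C,C)=2\,SW(C,C^\circ)^2$. This is the stated formula.

If $SW(C,C^\circ)=0$, then $\bst\cdot\bsX$ and $\bst\cdot\bsX^\circ$ have the same distribution for almost all $\bst$. The characteristic functions of $\bsX$ and $\bsX^\circ$ then agree on a dense set, and by continuity everywhere, so $C=C^\circ$.
\end{proof}

The uniqueness statement also follows from the results of \citet{buja1994}.

\begin{example}
Let $d=2$ and let $C^+$ be the comonotonic copula, the distribution of $(U,U)$. Its projection in direction $\bst$ is uniform on an interval of length $\ell=|\theta_1+\theta_2|$. By \eqref{average}, the averages of $\ell$ and $\ell^2$ are $2\sqrt2/\pi$ and $1$. Thus
$$
SW(C^+,C^\circ)^2=\int\frac{(\ell-1)^2}{12}\,\sigma(d\bst)=\frac16-\frac{\sqrt2}{3\pi}.
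$$
Corollary \ref{gap} gives $S(C^+,C^+)=\sqrt2/3$, in agreement with the direct evaluation $\sqrt2\,\E|U-\tilde U|$.
\end{example}

\begin{remark}
The marginals enter \eqref{bound} only through $\sum_{i}\var(X_i)=d/12$. After rescaling, the same proof therefore shows for every $\bsX\sim F$ with finite second moments that
$$
S(F,F)\le\frac{2}{\kappa_d\sqrt{3d}}\left(\sum_{i=1}^d\var(X_i)\right)^{1/2}.
$$
The constant is $\pi/\sqrt6$ for $d=2$ and $4/3$ for $d=3$, and in these dimensions equality holds for all multiples of $(V_1,\ldots,V_d)$. Since $\sum_i\var(X_i)\le\E\|\bsX\|_2^2$, with equality for centered $\bsX$, this also proves the two cases of the theorem of \citet{mattner1993} and \citet{buja1994} on which the original proof of Theorem \ref{main} relies.
\end{remark}

\section{Conclusions\label{S3}}

The copula $C^\circ$ is optimal because all of its projections are uniform, and the uniform distribution has the largest Gini mean difference among univariate distributions with a given variance. This explains the form of the maximizer as well as the two constants.

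Inequality \eqref{bound} holds in every dimension, but our proof of sharpness needs Lemma \ref{archimedes}, and there is no spherically symmetric copula for $d\ge4$, see \citet{perlman2011}. For $d=4$ we have $\kappa_4=4/(3\pi)$, so \eqref{bound} gives $S(C,C)\le\pi/4\approx0.785$. This is slightly weaker than the bound of about $0.784$, itself not sharp, that \citet{bernard2020} derive from the four-dimensional moment problem. Their question about the maximizing copula for $d\ge4$ is not settled by the present argument.

\end{document}
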